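# Integer Optima for Full-Truckload Rolling Inventory: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the Rolling Inventory Problem of Muriel and Ruiz-Benitez, in which loaded trailers may wait in a warehouse yard until they are used for outgoing shipments. Their main theorem asserts that, under the Full-Truckload policy, every extreme point of the linear relaxation of their assignment formulation is integer. This is false as stated: we give an instance with two products, three periods and three shipments that has a fractional optimal extreme point. The statement becomes true once we stop recording which parked trailer of a product serves which shipment. In particular, for every feasible schedule, the original Full-Truckload relaxation has an integer optimal solution. Our proof counts trailers as they are released. It builds no network and uses neither flow theory nor total unimodularity. We also give a brief proof that three implementation policies suffice in their cost model.

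## 1 Introduction

A warehouse can avoid handling goods twice by leaving them in the trailer that brought them and later sending that trailer to a customer. Muriel and Ruiz-Benitez (2003) call this practice *rolling inventory*. In their model, single-product truckloads arrive and mixed shipments depart according to a known schedule. The *Rolling Inventory Problem* asks for the most profitable pairing of trailers with shipments, given that goods needed now cannot be left parked for later. There are three nonnegative cost parameters:

$c_h$ = handling cost of one truckload.

$c_m$ = cost of one trailer move between dock and yard (their $c_t$).

$h_y$ = cost of keeping a trailer in the yard for one period.

Muriel and Ruiz-Benitez first reduce the problem to three implementation policies. For the simplest, the Full-Truckload policy, they give an integer program $RI_1$, a special case of the Multi-Resource Generalized Assignment Problem of Gavish and Pirkul (1991). Their main result, Theorem 3.1 of the March 2003 manuscript, says that its linear relaxation has only integer extreme points. The argument identifies assignments with path flows in a network having four kinds of nodes and six kinds of arcs. It then invokes the integrality of minimum cost flows (see Ahuja, Magnanti and Orlin (1993)).

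That theorem cannot be proved as printed, because it is false. Flow integrality is a property of arc flows, and it need not pass to path flows. We prove instead that all extreme points are integer after the assignment variables are aggregated. This yields, with no additional hypothesis, the conclusion for which the theorem was intended: $RI_1$ has no integrality gap and can be solved by linear programming. We also determine exactly which extreme points of the original relaxation are integer.

The closest earlier work is the network argument itself, which can be repaired to give an integer optimum by using arc flows and flow decomposition. We know of no other proof and no earlier correction. Our proof dispenses with the network and with both flow theorems. When trailers are counted at the time they are unloaded or shipped, the constraints fall into two *laminar* families, that is, families in which any two sets are nested or disjoint. The integrality of such systems is due to Edmonds (1970); see also Budish, Che, Kojima and Milgrom (2013). We prove the fact directly, by the standard device of counting tight constraints that is presented in Lau, Ravi and Singh (2011). Our contributions are the change of variables and the counterexample.

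Section 2 treats the reduction to three policies. Section 3, which can be read independently, contains the integrality proof and the counterexample.

## 2 Structure of Optimal Strategies

Suppose that a trailer of product $p$ arrives in period $t$ and is paired with a shipment $o$ that leaves in period $s\ge t$ and contains $F_{op}$ truckloads of $p$. The three policies of Muriel and Ruiz-Benitez are as follows.

**Full-Truckload:** The trailer waits with its incoming load, which is adjusted at the dock, if necessary, on departure.

**Ready-To-Go:** The trailer receives its outgoing load on arrival and waits with it.

**Partial-Truckload:** The trailer is unloaded on arrival down to an amount $z\le F_{op}$, waits, and is filled at the dock on departure.

We use the conventions that underlie their formulations. Loads change only at the dock, and trailers wait between periods only in the yard. Entering and leaving the complex are free. A pairing saves $c_hz-h_y(s-t)$, less $c_m$ per move, where $z\le F_{op}$ is the amount never unloaded. A strategy is feasible if, for each product and at the end of each period, the amount held in trailers is at most the initial stock plus arrivals minus demand to date. Throughout the paper the schedule is assumed *feasible*, meaning that this last quantity is never negative.

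The following is their Theorem 2.1. The proof is their exchange argument, shortened by sorting the cases according to the number of moves.

**Theorem 2.1** *Under these conventions, some optimal strategy uses only the three policies above.*

**Proof.** We replace the policy of each pairing by one of the three, without lowering its savings or holding more of any product at the end of any period. If $s=t$, use Full-Truckload, which then needs no move and holds nothing. Suppose $s>t$.

If the trailer moves at least twice, use Partial-Truckload with the same $z$. This takes two moves and holds only goods that were aboard anyway.

If it moves at most once, it has a single stay in the yard and cannot visit the dock both before and after that stay. It therefore waits with either its incoming load or its outgoing load. Full-Truckload or Ready-To-Go, respectively, holds the same goods, takes no more moves, and attains $z=F_{op}$.

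Finally, a best strategy using the three policies exists, since there are finitely many choices of pairings and policies, and for each the feasible amounts $z$ form a compact set. ∎

## 3 Full-Truckload Case

We index products by $p=1,\dots,P$, periods by $t=1,\dots,T$ and shipments by $o=1,\dots,N$. The data are:

$T_o$ = period in which shipment $o$ leaves.

$F_{op}$ = truckloads of product $p$ in shipment $o$, with $0\le F_{op}\le 1$.

$A_{pt}$ = number of trailers of product $p$ arriving in period $t$. We write $\bar A_{pt}=\sum_{l\le t}A_{pl}$.

$W_p$ = initial stock of product $p$.

$C_{pt}=\lfloor W_p+\bar A_{pt}-\sum_{o:T_o\le t}F_{op}\rfloor$ = number of full trailers of $p$ that can be spared at the end of period $t$. This is nonnegative for a feasible schedule.

For $t\le T_o$, the variable $y_{opt}$ indicates that shipment $o$ uses a trailer of product $p$ that arrived in period $t$. The associated savings are

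$$S_{opt}=\begin{cases}0, & \text{if } F_{op}=0,\\ c_hF_{op}-h_y(T_o-t)-c_m, & \text{if } 0<F_{op}<1 \text{ and } t<T_o,\\ c_hF_{op}-h_y(T_o-t), & \text{otherwise.}\end{cases}$$

Problem $RI_1$ is to maximize $\sum_{o,p,t} S_{opt}y_{opt}$ over integer vectors $y\ge0$ satisfying

$$\sum_{p}\sum_{t\le T_o}y_{opt}\le 1\qquad\forall o, \tag{1}$$

$$\sum_{o:T_o\ge t}y_{opt}\le A_{pt}\qquad\forall p,t, \tag{2}$$

$$\sum_{l\le t}\ \sum_{o:T_o>t}y_{opl}\le C_{pt}\qquad\forall p,t. \tag{3}$$

The left side of (3) counts the trailers of product $p$ in the yard at the end of period $t$. For $t=T$ it is an empty sum, so we may and do reset $C_{pT}=0$.

### 3.1 Linear Programming Relaxation

Let $Y$ be the polytope of real vectors $y\ge0$ satisfying (1)–(3). A trailer is *released* in one of three ways: it is unloaded on arrival, shipped on arrival, or shipped from the yard. The corresponding amounts are

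$$r_{pt}=A_{pt}-\sum_{o:T_o\ge t}y_{opt},\qquad w_{op}=y_{opT_o},\qquad v_{op}=\sum_{t<T_o}y_{opt}.$$

We call $x=(r,w,v)$ the *release vector* of $y$. It is an affine function of $y$.

**Theorem 3.1** *For every feasible schedule:*

*(a) The release vectors of the points of $Y$ form a polytope whose extreme points are all integer. Each integer point of this polytope is the release vector of an integer point of $Y$.*

*(b) The linear programming relaxation of $RI_1$ has an integer optimal solution.*

**Proof.** *Step 1: Counting releases.* The number of trailers of product $p$ released by the end of period $t$ is

$$R_{pt}=\sum_{l\le t}r_{pl}+\sum_{o:T_o\le t}(w_{op}+v_{op}),$$

and $R_{p0}=\bar A_{p0}=0$. Substituting the definitions shows that the yard holds what has arrived and has not been released:

$$\sum_{l\le t}\ \sum_{o:T_o>t}y_{opl}=\bar A_{pt}-R_{pt}. \tag{4}$$

Hence the release vector of any $y\in Y$ lies in the polytope $Q$ of vectors $x\ge0$ such that, for all $o,p,t$,

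$$\sum_p(w_{op}+v_{op})\le1, \tag{5}$$

$$r_{pt}+\sum_{o:T_o=t}w_{op}\le A_{pt}, \tag{6}$$

$$R_{p,t-1}+\sum_{o:T_o=t}v_{op}\le\bar A_{p,t-1}, \tag{7}$$

$$R_{pt}\ge\bar A_{pt}-C_{pt}. \tag{8}$$

Indeed, (5) is (1), and (6) follows from the definition of $r_{pt}$. By (4), inequality (7) says that the trailers shipped from the yard in period $t$ number at most those left there after period $t-1$, and (8) is (3).

Each of (5)–(8) places an integer bound on the sum of a set of coordinates. The sets in (5) are disjoint, so they form a laminar family. The sets in (6)–(8) form a second one. To see this, note that different products share no coordinates. For a fixed product, the sets of (7) and (8), taken alternately for $t=1,\dots,T$, form an increasing chain, and the set of (6) is the difference between the two consecutive members indexed by $t$.

*Step 2: The extreme points of $Q$ are integer.* Let $x\in Q$ have $n\ge1$ fractional coordinates. Call a set *tight* if a constraint on it holds with equality. Within each family separately, group the fractional coordinates by the smallest tight set containing them, leaving out those that lie in no tight set. The fractional coordinates of any tight set then form a union of groups.

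The group of a tight set is what remains after deleting its maximal tight proper subsets, which are disjoint, and then its remaining integer coordinates. Every group therefore has an integer sum, so a nonempty group has at least two members. Thus each family has at most $n/2$ nonempty groups.

We seek a vector $d\neq0$, supported on the fractional coordinates, whose sum over each nonempty group is zero. These are at most $n$ homogeneous equations in $n$ unknowns. If there are exactly $n$, then the groups of each family cover all $n$ coordinates, so the two families of equations have the same sum and are dependent. In either case $d$ exists. Its sum over every tight set is zero, so $x\pm\varepsilon d\in Q$ for small $\varepsilon>0$, and $x$ is not extreme.

*Step 3: Recovering an assignment.* Let $x\in Q$ be integer. For each product $p$, go through the periods in order, starting with an empty yard. Suppose that period $t$ begins with $\bar A_{p,t-1}-R_{p,t-1}$ parked trailers. Give one to each shipment with $T_o=t$ and $v_{op}=1$; there are enough by (7). Of the new arrivals, unload $r_{pt}$, give one to each shipment with $T_o=t$ and $w_{op}=1$, and park the rest; there are enough by (6). The yard now holds $\bar A_{pt}-R_{pt}$ trailers, as the next period requires.

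By (8) and $C_{pT}=0$, the yard ends empty. The resulting integer assignment $y\geq 0$ therefore has release vector $x$. It satisfies (1) by (5), (2) because $r\ge0$, and (3) by (4) and (8).

The release vectors of the points of $Y$ thus form a convex subset of $Q$ that contains every extreme point of $Q$. This subset is all of $Q$, which proves (a).

*Step 4: The savings.* Setting $y_{opt}=0$ whenever $F_{op}=0$ preserves feasibility and savings. So we may restrict attention to those $y$ whose release vectors lie in the face of $Q$ on which $w_{op}=v_{op}=0$ whenever $F_{op}=0$. Since $y_{opl}$ appears in (4) for exactly $T_o-l$ values of $t$, the savings of such a $y$ equal

$$c_h\sum_{o,p}F_{op}(w_{op}+v_{op})\;-\;c_m\sum_{o,p:\,F_{op}<1}v_{op}\;-\;h_y\sum_{p,t}(\bar A_{pt}-R_{pt}). \tag{9}$$

This affine function of $x$ attains its maximum over the face at an extreme point of $Q$. By (a), that point is the release vector of an integer point of $Y$, which proves (b). ∎

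The proof also solves $RI_1$ in polynomial time. Find an optimal extreme point of the linear program in Step 4, which has $P(T+2N)$ variables, and apply Step 3.

### 3.2 Fractional Extreme Points

The following example shows that the passage to release vectors is necessary. It uses the costs $c_h=500$, $c_m=50$ and $h_y=25$ from the computational study of Muriel and Ruiz-Benitez.

**Observation 3.2** *There is a feasible schedule with two products, three periods and three shipments for which the relaxation of $RI_1$ has a fractional optimal extreme point.*

**Proof.** Call the products $a$ and $b$. Let $A_{a1}=A_{a2}=A_{b2}=1$, with no other arrivals, and let $W_a=0$ and $W_b=1$. Table 1 gives the shipments, together with the savings of the nine variables that (2) does not force to zero. The schedule is feasible, and $C_{pt}=1$ for both products and $t=1,2$.

| $o$ | $T_o$ | $F_{oa}$ | $F_{ob}$ | $S_{oa1}$ | $S_{oa2}$ | $S_{ob2}$ |
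|---|---|---|---|---|---|---|
| 1 | 2 | 0.4 | 0.6 | 125 | 200 | 300 |
| 2 | 3 | 0.6 | 0.4 | 200 | 225 | 125 |
| 3 | 3 | 0.6 | 0.4 | 200 | 225 | 125 |

Table 1: Shipments and savings in the counterexample

Define $y^*$ by

$$y_{1a2}=y_{2a2}=y_{3a1}=y_{3b2}=y_{1b2}=\tfrac12,$$

with all other variables zero. On the face of $Y$ where those other variables vanish, five of the constraints hold at $y^*$ with equality:

$$\begin{aligned}
y_{1a2}+y_{2a2}&=1 &&\text{(2) for } (a,2),\\
y_{2a2}+y_{3a1}&=1 &&\text{(3) for } (a,2),\\
y_{3a1}+y_{3b2}&=1 &&\text{(1) for } o=3,\\
y_{3b2}+y_{1b2}&=1 &&\text{(2) for } (b,2),\\
y_{1b2}+y_{1a2}&=1 &&\text{(1) for } o=1.
\end{aligned}$$

Every other constraint has either left side $0$, or left side $\frac12$ and right side $1$. Hence $y^*\in Y$. The five equations form an odd cycle and so have a unique solution. Therefore $y^*$ is an extreme point.

Its savings are $(200+225+200+125+300)/2=525$. Now add $175$ times (1) for $o=1$, $25$ times (2) for $(a,2)$, $125$ times (2) for $(b,2)$, and $200$ times (3) for $(a,2)$. The right side is $525$. On the left, the nine variables have the coefficients in Table 1, except that $y_{1a1}$ has $175$ in place of $125$. Thus no point of $Y$ saves more than $525$. ∎

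The example locates the error in the network argument. Consider the integer solutions $y_{1a2}=y_{2a1}=y_{3b2}=1$ and $y_{3a2}=y_{1b2}=1$. Their average differs from $y^*$ only in that shipments 2 and 3 exchange their parked half-trailers of product $a$. The average and $y^*$ have the same arc flows and the same release vector. Nevertheless $y^*$, as a vector of path flows, is not a convex combination of integer solutions.

The part of the original statement that survives can be described exactly.

**Observation 3.3** *An extreme point of $Y$ is integer if and only if its release vector is integer.*

**Proof.** An integer point clearly has an integer release vector. Conversely, let $y$ be extreme with integer release vector $x$. All nonnegative vectors with release vector $x$ lie in $Y$, by the check of (1)–(3) in Step 3, so $y$ is extreme among them. These vectors are described by prescribing integer sums on two families of disjoint sets: the sets that define $r$, and those that define $w$ and $v$. Step 2 uses only nonnegativity and integer bounds on two laminar families, so it shows that $y$ is integer. ∎

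In particular, if all optimal solutions of the relaxation share one release vector, then that vector is integer by Theorem 3.1(b), and so is every optimal extreme point.

## 4 Conclusions

Under the Full-Truckload policy, the relaxed assignment formulation of the Rolling Inventory Problem can have fractional extreme points, even optimal ones. The practical conclusion of Muriel and Ruiz-Benitez still stands: for every feasible schedule, the problem can be solved by linear programming. The reason is that the constraints on released trailers form two laminar families. Solving the program in the release variables guarantees that every extreme point is integer, and one pass through the periods then recovers the assignment.
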